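\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S}
\newcommand{\N}{\mathcal N}
\DeclareMathOperator{\ia}{ia}

\title{Confined Cells and the Complexity of\\ Compoundly Weighted Voronoi Diagrams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a compoundly weighted Voronoi diagram, each site scales its Euclidean distance by one
weight and shifts it by another. How many faces can $n$ such sites produce in $\R^d$? We
show that the exponent of $n$ is $\lceil d/2\rceil+1$ for every $d\ge2$. In particular,
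the worst-case complexity in three dimensions is $\Theta(n^3)$, although it is quadratic
for either kind of weight alone. Any two distinct multiplicative weights suffice for the
lower bound, which holds for the faces of every dimension. The upper bound matches it up
to a constant when $d$ is odd or the number of distinct multiplicative weights is bounded,
and up to a polylogarithmic factor otherwise. The general theory of lower envelopes gives
only $O(n^{d+\epsilon})$. The construction threads the unbounded edges of one family of
sites through the confined cells of another. The upper bound in even dimensions uses the
hard Lefschetz theorem for polytopes.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Weights bend the faces of a Voronoi diagram, but how many new faces can they create?
Consider $n$ balls in $\R^3$ that grow about fixed centres, and assign every point to the
ball that reaches it first. If the balls start at different times and share one speed, the
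resulting partition has $O(n^2)$ faces. The same bound holds if they have different speeds
and start together. We ask what happens when both the speeds and the starting times vary.

The size of Voronoi diagrams is a classical subject of discrete geometry. The ordinary
diagram of $n$ points in $\R^d$ has $\Theta(n^{\lceil d/2\rceil})$ faces in the worst case
\cite{klee}. Aurenhammer and Edelsbrunner showed that multiplicative weights make the
planar diagram quadratic \cite{ae}. Aurenhammer embedded both the additively and the
multiplicatively weighted diagram in a power diagram of one more dimension, which bounds
each of them by $O(n^{\lfloor d/2\rfloor+1})$ \cite{power}. The remaining member of the
standard list of weighted diagrams is the compoundly weighted one, which carries both
weights \cite{okabe}. To our knowledge, its complexity has remained open. The best upper
bound that we know of is the bound $O(n^{d+\epsilon})$, for every $\epsilon>0$, that Halperin and
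Sharir proved for general lower envelopes \cite{hs,sharir}. The known lower bounds are
inherited from the special cases, so in $\R^3$ the answer lay between quadratic and
slightly more than cubic.

Site $i$ has an apex $a_i\in\R^d$, an aperture $\alpha_i>0$ and an offset $\rho_i\in\R$,
and its score is
\begin{equation}
h_i(z)=\alpha_i\|z-a_i\|-\rho_i .
\label{eq:score}
\end{equation}
Its cell is the set on which $h_i$ is the smallest score. We approach the question through
an idea of Gerek \cite{gerek}, who studied scores of this kind as classification heads.
He observed that a norm term shared by the scores cancels, and that a cell is governed at
large distances by an asymptotic margin, which compares the growth rates of the scores.
For \eqref{eq:score}, the margin of site $i$ is $\min_{j\ne i}(\alpha_j-\alpha_i)$, and a
negative margin confines the cell to an explicit ball. We use sites of zero margin to
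produce many long edges, and sites of negative margin to cut all of these edges many times.

\subsection{Main results}
\label{sec:results}

Let $\Phi_d(n)$ be the largest number of faces in a diagram of $n$ sites in general
position in $\R^d$, where $d\ge2$ is fixed, and put
\begin{equation}
k=\lceil d/2\rceil+1=\lfloor(d+3)/2\rfloor .
\label{eq:k}
\end{equation}
Theorem~\ref{thm:lower} constructs diagrams with $\Omega(n^k)$ faces of every dimension
from $0$ to $d$. It uses only two apertures, which can be prescribed and can be arbitrarily
close to each other. In odd dimensions this exceeds, by a factor of $n$, everything that
one kind of weight can achieve. Theorem~\ref{thm:upper} gives the upper bounds of
Table~\ref{tab:bounds}, together with the bound $O(qn^k)$ for $q$ distinct apertures. The
order of growth is therefore exactly $n^k$ in every odd dimension, and in every dimension
for fixed $q\ge2$. For even $d$ and unrestricted apertures, we determine the exponent but
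not the exact order. Corollary~\ref{cor:cell} determines the exponent for the vertices of a
single cell.

\begin{table}[tbhp]\centering
\caption{Worst-case number of faces. The second column concerns purely additive or purely
multiplicative weights, and $\ia$ is the inverse Ackermann function.}\label{tab:bounds}
\small
\begin{tabular}{@{}lccc@{}}
\toprule
dimension & one weight & both, earlier & both, this paper\\
\midrule
$d=2$ & $O(n^2)$ & $O(n^{2+\epsilon})$ & $\Omega(n^2)$, $O(n^22^{\ia(n)})$\\
$d=3$ & $O(n^2)$ & $O(n^{3+\epsilon})$ & $\Theta(n^3)$\\
even $d\ge4$ & $O(n^{d/2+1})$ & $O(n^{d+\epsilon})$ &
 $\Omega(n^{d/2+1})$, $O(n^{d/2+1}\log^{d/2}n)$\\
odd $d\ge5$ & $O(n^{(d+1)/2})$ & $O(n^{d+\epsilon})$ & $\Theta(n^{(d+3)/2})$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related work and notation}
\label{sec:related}

Our construction has two close predecessors. The planar example of Aurenhammer and
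Edelsbrunner lets many bounded cells cross a narrow family of parallel edges \cite{ae}.
Boissonnat and Karavelas proved that the convex hull of $n$ spheres in $\R^d$ can have
$\Theta(n^{\lceil d/2\rceil})$ faces, by relating it to the M\"obius diagrams of $\R^{d-1}$
\cite{bk,bwy}. Proposition~\ref{prop:directions} is a form of their lower bound, which we
prove with the stability properties that we need. The upper bounds start from the usual
lifting of squared distances to a polytope \cite{power}. They also use Seidel's count of
the faces created by successive insertions \cite{seidel}, the binary decomposition of
Bentley and Saxe \cite{bs}, and Kalai's application of the hard Lefschetz theorem to
subcomplexes of polytopes \cite{kalai}. Other work on compound weights concerns
approximate diagrams \cite{hk}, random weights in the plane \cite{chr} and planar
algorithms \cite{held}. Gerek describes the bisectors and the bounded cells of the
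diagram, and does not count its faces \cite{gerek}.

We write $[n]=\{1,\dots,n\}$, and $\Sph^{d-1}$ is the unit sphere of $\R^d$. The letter
$C$ and the constants in asymptotic notation depend only on the dimension.
Section~\ref{sec:setting} defines the faces, Section~\ref{sec:geometry} develops the
geometry of the scores, and Section~\ref{sec:count} proves the bounds.
Section~\ref{sec:discussion} discusses what remains open, and Appendix~\ref{app:proofs}
proves two counting lemmas.

\section{Setting and relation to existing diagrams}
\label{sec:setting}

For a finite family of continuous functions, the \emph{label} of a point is the set of
indices of the functions that attain the minimum there. A \emph{face} is a connected
component of the set of points with a given label. The compoundly weighted diagram is the
partition of $\R^d$ into the faces of the scores \eqref{eq:score}. Equal apertures give
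the additively weighted diagram, and equal offsets give the multiplicatively weighted one.

As is customary for lower envelopes \cite{sa}, we count faces in \emph{general position}.
Here this means that the following three conditions hold.
\begin{enumerate}
\item[(G1)] Any $d+1$ or fewer apices are affinely independent.
\item[(G2)] $h_i(a_j)\ne h_j(a_j)$ whenever $i\ne j$.
\item[(G3)] Wherever two or more scores agree, their gradients are affinely independent.
\end{enumerate}
The gradients in (G3) exist by (G2). For any apertures, and any apices that satisfy (G1),
almost all offsets satisfy (G2) and, by Sard's theorem, (G3). General position can thus be
reached by an arbitrarily small perturbation that keeps the apertures. It implies that a
label $I$ has at most $d+1$ elements, and that a face with label $I$ is a manifold of
dimension $d+1-|I|$.

It is helpful to read the value $t$ of a score as time. The set $\{h_i\le t\}$ is empty
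before the time $t_i=-\rho_i$, and afterwards it is a ball that grows with speed
$1/\alpha_i$. We call site $i$ \emph{active} on an interval $T$ if $t_i\le t$ for every
$t\in T$. Squaring the equation $h_i(z)=t$ leads to the polynomial
\begin{equation}
\phi_i(z,t)=\|z-a_i\|^2-\alpha_i^{-2}(t+\rho_i)^2
=\alpha_i^{-2}\bigl(h_i(z)-t\bigr)\bigl(\alpha_i\|z-a_i\|+\rho_i+t\bigr).
\label{eq:phi}
\end{equation}
Its zero set is a double cone, of which only the upper half is the graph of $h_i$. With
one kind of weight, the lower halves do no harm once the sites with empty cells are
removed. With both kinds, the lower half that belongs to a fast and late site can cover
much of the envelope of the earlier sites. For this reason, the usual lifting does not by
itself bound $\Phi_d(n)$.

\section{Geometry of the weighted scores}
\label{sec:geometry}

This section treats pairs of sites with ordered apertures, then families with a common
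aperture, and finally the polytopes that describe parts of a general diagram.

\subsection{Confined cells}
\label{sec:confined}

The following lemma is the confinement principle of \cite[Proposition 3.4]{gerek} for two
sites, with the ball centred at the apex of the confined site.

\begin{lemma}[Confinement by a smaller aperture]\label{lem:confine}
Let $\alpha_j\ge\alpha_i$ and $E=h_i(a_j)-h_j(a_j)$. Along every ray from $a_j$, the
difference $h_j-h_i$ starts at $-E$ and increases at a rate of at least
$\alpha_j-\alpha_i$. The set $\{h_j\le h_i\}$ is therefore empty if $E<0$. If $E\ge0$ and
$\alpha_j>\alpha_i$, it lies in the closed ball of radius $E/(\alpha_j-\alpha_i)$ about
$a_j$. Moreover,
\begin{equation}
\alpha_j\|z-a_j\|+\rho_j+h_i(z)\ge E\qquad\text{for every }z.
\label{eq:past}
\end{equation}
\end{lemma}

\begin{proof}
Along such a ray, $h_j$ has slope $\alpha_j$, while $h_i$ is Lipschitz with constant
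$\alpha_i$. The same Lipschitz bound gives $h_i(z)\ge h_i(a_j)-\alpha_j\|z-a_j\|$, which
is \eqref{eq:past} because $h_j(a_j)=-\rho_j$.
\end{proof}

\subsection{The diagram of directions}
\label{sec:directions}

Sites that share the smallest aperture have margin zero, and the next term of their
expansion decides between them. Let the aperture be $1$, and shrink the apices and offsets
by a factor $\delta$, so that $h_i^\delta(z)=\|z-\delta a_i\|-\delta\rho_i$. In polar
coordinates $z=ru$, Taylor's theorem gives
\begin{equation}
\frac{h_i^\delta(ru)-r}{\delta}\longrightarrow f_i(u)=-\langle a_i,u\rangle-\rho_i
\qquad(\delta\to0),
\label{eq:expansion}
\end{equation}
with convergence in $C^1$ on compact subsets of $\R^d\setminus\{0\}$. The common term $r$
does not affect the labels. Such sites therefore realize, along rays, the diagram of any
family of affine functions on the sphere.

We count faces with a device that survives perturbation. For a family of functions on a
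manifold of dimension $e$, a \emph{simple vertex} is a point whose label has $e+1$
elements, such that the functions in the label are $C^1$ near the point and have affinely
independent differentials there. A \emph{pocket} of the index $i$ is a compact set $U$
with two properties. Its interior contains a simple vertex whose label contains $i$, and
no point of $\partial U$ has $i$ in its label. A \emph{system of pockets} is a finite
collection of such pairs $(i,U)$ in which the pockets of any one index have disjoint
interiors. By the inverse function theorem, a system persists under perturbations that are
uniformly small on the pockets and, for the functions in the label of each chosen vertex,
small in $C^1$ near that vertex.

\begin{proposition}[Many pockets in a narrow set of directions]\label{prop:directions}
Let $d\ge2$ and $m\ge3$, and let $\Omega\subset\Sph^{d-1}$ be open and non-empty. There is
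a family of at most $(k-1)m+2$ affine functions whose restrictions to $\Sph^{d-1}$ have a
system of $m^{k-1}$ pockets inside $\Omega$.
\end{proposition}

\begin{proof}
We first ignore $\Omega$. Let $d=2p$, so that $k-1=p$. Let $\Pi\subset\R^{2p}$ be the
product of $p$ regular $m$-gons centred at the origin, scaled so that its $m^p$ vertices
lie on the unit sphere. It is a simple polytope with $pm$ facets, and it meets the sphere
only in its vertices. Choose small disjoint closed caps $U_v$ about the vertices $v$. For
$s>1$, write $s\Pi=\{f_1\ge0,\dots,f_{pm}\ge0\}$ with one affine function for each facet,
and add the function $f_0=0$. The index $0$ belongs to the label of a point exactly when
the point lies in $s\Pi$.

If $s$ is close to $1$, then $s\Pi$ avoids the boundaries of the caps, and every edge of
$s\Pi$ at $sv$ crosses the sphere transversally at a point inside $U_v$. At this point
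exactly $2p-1$ facet functions vanish and the others are positive. The common kernel of
their differentials is the direction of the edge, which is not tangent to the sphere. The
point is thus a simple vertex, and the $m^p$ caps are pockets of the index $0$.

Let $d=2p+1$, so that $k-1=p+1$, and call the last coordinate $y$. Keep
$f_1,\dots,f_{pm}$, which do not depend on $y$, and replace $f_0$ by the affine functions
\begin{equation*}
f_{0,j}=(y-j\eta)^2-y^2,\qquad j=0,\dots,m+1,
\end{equation*}
where $\eta>0$ is small. The smallest of them is the one for which $j\eta$ is nearest to
$y$. For $1\le j\le m$, put
\begin{equation*}
U_{v,j}=\bigl\{\bigl((1-y^2)^{1/2}x,\,y\bigr):x\in U_v,\ |y-j\eta|\le\eta\bigr\}.
\end{equation*}
On these sets, as $\eta\to0$, the new functions tend to zero and the facet functions tend
to $f_i(x)$, together with their derivatives in $x$. For small $\eta$, the function
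$f_{0,j}$ therefore exceeds some facet function where $x\in\partial U_v$, and it exceeds
$f_{0,j\pm1}$ where $y=(j\pm1)\eta$. On the level $y=(j+\frac12)\eta$, the simple vertex of
$U_v$ persists, with $f_{0,j}$ in the role of $f_0$. Its label gains the one function
$f_{0,j+1}$. The difference $f_{0,j+1}-f_{0,j}$ depends only on $y$ and has a non-zero
derivative, so the point is a simple vertex on $\Sph^{2p}$. The sets $U_{v,j}$ thus form a
system of $m^{p+1}$ pockets.

It remains to move the pockets into $\Omega$. Rotate the sphere so that its south pole
lies in no pocket, and use the chart $u(x)=(2x,1-\|x\|^2)/(1+\|x\|^2)$ for $x\in\R^{d-1}$.
The map $f\mapsto(1+\|x\|^2)f(u(x))$ is a bijection from the affine functions onto the span
of $1,x_1,\dots,x_{d-1},\|x\|^2$. A common positive smooth factor changes neither the
labels nor the simple vertices. The span is invariant under dilations of $x$, so we can
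shrink all pockets into any neighbourhood of the north pole. A second rotation places them
in $\Omega$.
\end{proof}

\subsection{Nerves and polytopes}
\label{sec:nerves}

In this subsection the sites are in general position. Let $A\subset[n]$, let
$F_A=\min_{i\in A}h_i$, and let $T$ be a compact interval, possibly a point. Labels are
taken with respect to the sites of $A$. A \emph{piece} of $(A,T)$ is a connected component
of the set of points that have a given label and satisfy $F_A\in T$. The \emph{nerve}
$\N(A,T)$ is the simplicial complex of all non-empty subsets of the labels of the pieces,
with $\N(\emptyset,T)=\emptyset$. Removing competitors preserves a tie for the minimum, so
\begin{equation}
I\in\N(A,T)\quad\text{and}\quad I\subset A'\subset A
\qquad\text{imply}\qquad I\in\N(A',T).
\label{eq:monotone}
\end{equation}
We call a complex \emph{$D$-polytopal} if it is isomorphic to a subcomplex of the boundary
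of a simplicial $D$-polytope, and we write $|\mathcal K|$ for the number of non-empty
members of a complex $\mathcal K$. The next two lemmas rest on known arguments and are
proved in Appendix~\ref{app:proofs}.

\begin{lemma}[Pieces and the nerve]\label{lem:pieces}
The number of pieces of $(A,T)$ is at most $C\,|\N(A,T)|$.
\end{lemma}

\begin{lemma}[Local upper bound theorem]\label{lem:local}
If $D\ge2$ and $\mathcal K$ is $D$-polytopal, then
\begin{equation*}
|\mathcal K|\le C_D\,\bigl|\{I\in\mathcal K:1\le|I|\le\lfloor D/2\rfloor\}\bigr| .
\end{equation*}
In particular, $|\mathcal K|=O(N^{\lfloor D/2\rfloor})$ if $\mathcal K$ has $N$ vertices.
\end{lemma}

The second statement is the asymptotic form of McMullen's upper bound theorem
\cite{mcmullen}. The first is stronger, because it counts only the small faces that occur
in $\mathcal K$ itself. We now identify three situations in which the lemma applies.

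\begin{proposition}[Three liftings]\label{prop:lift}
The following hold.
\begin{enumerate}
\item[(a)] If every site of $A$ is active on $T$, then $\N(A,T)$ is $(d+3)$-polytopal.
\item[(b)] For every $A$ and $t$, the nerve $\N(A,\{t\})$ is $(d+1)$-polytopal, so
$|\N(A,\{t\})|\le C|A|^{k-1}$.
\item[(c)] For every $\alpha$, the labels of the whole diagram in which the smallest
aperture equals $\alpha$ generate a $(d+3)$-polytopal complex.
\end{enumerate}
\end{proposition}

\begin{proof}
We use the following criterion. Suppose that points $b_i\in\R^D$, $i\in A$, and a family of
sets $I\subset A$ with $|I|\le D$ are given. Suppose also that, for each $I$, the points
$b_i$ with $i\in I$ are affinely independent, and that some affine function vanishes at
them and is positive at all the other points. Then the family generates a $D$-polytopal
complex. For $|A|\le D$, a $D$-simplex serves. Otherwise, perturb the points so that no
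$D+1$ of them lie in a hyperplane. By affine independence, each of the affine functions can
be corrected slightly so that it keeps its zeros and its signs. Each $I$ is then a proper
face of the convex hull, which is simplicial.

By \eqref{eq:phi}, we have $\phi_i(z,t)=\|z\|^2+\langle b_i,(-2z,-t^2,-2t,1)\rangle$ with
\begin{equation*}
b_i=\bigl(a_i,\ \alpha_i^{-2},\ \alpha_i^{-2}\rho_i,\
\|a_i\|^2-\alpha_i^{-2}\rho_i^2\bigr)\in\R^{d+3}.
\end{equation*}
For fixed $(z,t)$ this is an affine function of $b_i$. If $z$ has the label $I$ and the
smallest score $t$, then $\phi_i(z,t)=0$ for $i\in I$, and these $b_i$ are affinely
independent by (G1). For $j\notin I$, the factor $h_j(z)-t$ in \eqref{eq:phi} is positive.
It remains to check the sign of the last factor.

(a) The last factor equals $(h_j(z)-t)+2(t-t_j)$, which is positive for an active site.

(b) Sites with $t_j>t$ have scores above $t$ everywhere and can be discarded. For the
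others, the signs are as in (a). Since $t$ is now fixed, $\phi_i(z,t)$ is an affine
function of the point $(a_i,\|a_i\|^2-\alpha_i^{-2}(t+\rho_i)^2)\in\R^{d+1}$. The bound
follows from Lemma~\ref{lem:local} and $\lfloor(d+1)/2\rfloor=k-1$.

(c) Let $A$ consist of the sites that have a non-empty cell and an aperture of at least
$\alpha$. A label $I$ of the stated kind lies in $A$ and contains a site $i$ with
$\alpha_i=\alpha$. For $j\in A\setminus I$, the constant $E$ of Lemma~\ref{lem:confine} is
non-negative because the cell of $j$ is non-empty, and it is non-zero by (G2). Since
$t=h_i(z)$, the last factor is positive by \eqref{eq:past}.
\end{proof}

Part (b) says that few faces are present at any one time. Cutting the time axis is
therefore inexpensive.

\begin{corollary}[Subdivision of time]\label{cor:cut}
Let $T=[s_0,s_r]$ and $s_0\le s_1\le\dots\le s_r$. Then
\begin{equation*}
\sum_{c=1}^r\bigl|\N(A,[s_{c-1},s_c])\bigr|\le C\bigl(|\N(A,T)|+r|A|^{k-1}\bigr).
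\end{equation*}
\end{corollary}

\begin{proof}
The values of $F_A$ on a piece of $(A,T)$ form an interval, which we call its range. The
left-hand side is at most $2^{d+1}$ times the number of pairs of a piece and an index $c$
such that the range meets $[s_{c-1},s_c]$. For one piece, the number of such $c$ exceeds
the number of indices $c$ with $s_c$ in the range by at most one. A piece whose range
contains $s_c$ contains a piece of $(A,\{s_c\})$. By Lemma~\ref{lem:pieces} and part (b) of
Proposition~\ref{prop:lift}, there are at most $C|A|^{k-1}$ of these for each $c$.
Lemma~\ref{lem:pieces} also bounds the total number of pieces of $(A,T)$.
\end{proof}

\section{The number of faces}
\label{sec:count}

Proposition~\ref{prop:directions} and the expansion \eqref{eq:expansion} give a narrow
bundle of $m^{k-1}$ long tubes. A site of larger aperture can interrupt all of them, and
because its cell is confined, the tubes resume behind it. The next theorem repeats this
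interruption along the bundle.

\begin{theorem}[Lower bound with two apertures]\label{thm:lower}
Let $d\ge2$, $m\ge3$ and $n\ge km+3$, and fix two distinct positive numbers. There are $n$
sites in general position in $\R^d$, each having one of these numbers as its aperture,
whose diagram has at least $m^k/(d+1)$ faces of each dimension $0,\dots,d$. In particular,
$\Phi_d(n)=\Omega(n^k)$.
\end{theorem}

\begin{proof}
After multiplying all scores by a constant, we may take the apertures to be $1$ and
$\alpha>1$. Fix a unit vector $e$, put $\gamma=(\alpha-1)/3$, and take $m+1$ sites with the
scores
\begin{equation*}
g_l(z)=\alpha\|z-le\|+l-\gamma,\qquad l=1,\dots,m+1 .
\end{equation*}
By Lemma~\ref{lem:confine}, the inequality $g_l(z)\le\|z\|$ can hold only within distance
$1/3$ of $le$. For $r\ge l$ we have $g_l(re)-r=(\alpha-1)(r-l)-\gamma$, which is negative
at $r=l$ and has a simple zero at $r=l+1/3$. By continuity and the implicit function
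theorem, $e$ has an open neighbourhood $\Omega$ in $\Sph^{d-1}$ such that, for every
$u\in\Omega$ and every $l$,
\begin{enumerate}
\item[(i)] $g_l(lu)<l$, and
\item[(ii)] the function $r\mapsto g_l(ru)-r$ has a simple zero $r_l(u)\in(l,l+1)$, at
which $g_{l'}(ru)>r$ for all $l'\ne l$.
\end{enumerate}
Take the affine functions $f_i$ of Proposition~\ref{prop:directions} for this $\Omega$, and
add the corresponding sites $h_i^\delta$ of \eqref{eq:expansion}. There are now at most
$km+3$ sites. For a pocket $(i,U)$ on the sphere and $1\le l\le m$, we claim that
\begin{equation*}
U^l=\{ru:u\in U,\ l\le r\le l+1\}
\end{equation*}
is a pocket of site $i$ when $\delta$ is small.

For $u\in\partial U$, some $f_j(u)$ is smaller than $f_i(u)$. By compactness and
\eqref{eq:expansion}, site $i$ then belongs to no label on the side of $U^l$. By (i), it
belongs to no label on the two ends either. Let $u_*$ be the simple vertex of $U$, and let
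$I$ be its label, which has $d$ elements and contains $i$. Consider the $d$ equations
\begin{equation*}
\delta^{-1}\bigl(h_j^\delta-h_i^\delta\bigr)=0\quad(j\in I\setminus\{i\}),\qquad
g_l-h_i^\delta=0 .
\end{equation*}
Near the point $r_l(u_*)u_*$, their left-hand sides converge in $C^1$ to $f_j(u)-f_i(u)$
and $g_l(ru)-r$. The limit system vanishes at this point, and its Jacobian in the
coordinates $(u,r)$ is block triangular. The first diagonal block is invertible because
$u_*$ is a simple vertex, and the second is non-zero by (ii). For small $\delta$, the
equations therefore have a solution nearby, with an invertible Jacobian. At this solution,
the sites $h_j^\delta$ with $j\notin I$ have larger scores by \eqref{eq:expansion}, and the
other $g_{l'}$ have larger scores by (ii). The solution is thus a simple vertex in the
interior of $U^l$, which proves the claim.

We have obtained a system of $m^k$ pockets. It persists when we bring the number of sites
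to $n$, by adding sites with very negative offsets, and then perturb the apices and offsets
into general position. Near a simple vertex whose label contains $i$, the differences
between the other scores in the label and the score of $i$ form a coordinate system. Faces
of every dimension with $i$ in their label therefore meet the interior of each pocket of
$i$. They are connected and avoid its boundary, so they lie in its interior. A face is
obtained from at most one pocket for each element of its label, and hence at most $d+1$
times.
\end{proof}

For $d=3$ the construction uses three groups of about $m$ sites. The first group alternates
with a background site around a circle of directions. The second splits the background
into thin parallel layers, and the third cuts the resulting tubes into segments. Even the
connected components of the cells are then cubic in number.

\begin{theorem}[Upper bounds]\label{thm:upper}
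Let $d\ge2$. The number of faces in the diagram of $n$ sites in general position in $\R^d$
is
\begin{enumerate}
\item[(a)] $O(n^k)$ if $d$ is odd;
\item[(b)] $O(qn^k)$ if the apertures take at most $q$ distinct values;
\item[(c)] $O(n^k\log^{k-1}n)$ in every case;
\item[(d)] $O(n^22^{\ia(n)})$ if $d=2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Number the sites so that $t_1\ge\dots\ge t_n$, and choose $t_0>t_1$ so large that every
face contains a point whose smallest score is below $t_0$. By Lemma~\ref{lem:pieces}, it
suffices to bound the size of $\N=\N([n],[t_n,t_0])$. We write $B_j=\{j,\dots,n\}$.

(a) Let $I\in\N$ have the smallest element $j$. The common value of its scores is at least
$t_j$, so $I\in\N(B_j,[t_j,t_0])$ by \eqref{eq:monotone}. This complex is
$(d+3)$-polytopal by part (a) of Proposition~\ref{prop:lift}. Passing to the vertex figure
shows that the link of $j$ in it is $(d+2)$-polytopal. For odd $d$ we have
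$\lfloor(d+2)/2\rfloor=k-1$, so Lemma~\ref{lem:local} leaves $O(n^{k-1})$ sets $I$ for each
$j$.

(b) The complex $\N$ is covered by the $q$ complexes in part (c) of
Proposition~\ref{prop:lift}. Each has $O(n^k)$ members by Lemma~\ref{lem:local} and
\eqref{eq:k}.

(c) Put $T_j=[t_j,t_{j-1}]$ for $j\in[n]$, so that site $i$ is active on $T_1,\dots,T_i$.
Suppose that the sites of $I\in\N$ attain the minimum together with the value $t$, and let
$j\ge1$ be the smallest index with $t_j\le t$. Then $t\in T_j$ and $I\subset B_j$, so
$I\in\N(B_j,T_j)$. Part (a) of Proposition~\ref{prop:lift} and Lemma~\ref{lem:local} give
\begin{equation}
|\N|\le\sum_{j=1}^n|\N(B_j,T_j)|
\le C\,\bigl|\{(j,I):I\in\N(B_j,T_j),\ |I|\le k\}\bigr| .
\label{eq:pairs}
\end{equation}

We sort these pairs by a binary decomposition. For $0\le l\le\log_2n$, the blocks of level
$l$ are the non-empty sets $W=\{c2^l+1,\dots,(c+1)2^l\}\cap[n]$ with integer $c\ge0$.
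Blocks of different levels are regarded as distinct, and $T_W=\bigcup_{j\in W}T_j$. The
binary expansion of $i$ divides $\{1,\dots,i\}$ into consecutive full blocks of strictly
decreasing levels. We store site $i$ at each of these blocks, and we let $S_W$ be the set
of sites stored at $W$. The sites of $S_W$ are active on $T_W$ and satisfy
$(c+1)2^l\le i<(c+2)2^l$. Thus $|S_W|\le2^l$, and the sizes $|S_W|$ on any one level sum to
at most $n$.

Fix a set of levels $\Lambda=\{l_1>\dots>l_s\}$ with $1\le s\le k$, and put $N=2^{l_1+1}$.
For a block $W$ of level $l_\nu$, let $A_W$ be the set of sites stored at the blocks of
levels $l_1,\dots,l_\nu$ that contain $W$. Then $|A_W|\le N$, and all sites of $A_W$ are
active on $T_W$. Define
\begin{equation*}
X_\nu=\sum_{W\text{ of level }l_\nu}|\N(A_W,T_W)| .
\end{equation*}
All these nerves are $(d+3)$-polytopal, so $X_1\le C\sum_W|S_W|^k\le CnN^{k-1}$.

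Let $W'$ be a block of level $l_{\nu+1}$ inside the block $W$ of level $l_\nu$, so that
$A_{W'}=A_W\cup S_{W'}$. A member of $\N(A_{W'},T_{W'})$ either contains a site of $S_{W'}$
or, by \eqref{eq:monotone}, belongs to $\N(A_W,T_{W'})$. By Lemma~\ref{lem:local} we need
to count only the members with at most $k$ elements, and therefore
\begin{equation*}
|\N(A_{W'},T_{W'})|\le C\bigl(|\N(A_W,T_{W'})|+|S_{W'}|\,N^{k-1}\bigr).
\end{equation*}
We sum over $W'\subset W$ with Corollary~\ref{cor:cut}, and then over $W$. A level has at
most $n$ blocks, so $X_{\nu+1}\le C(X_\nu+nN^{k-1})$. There are fewer than $k$ steps, and
hence $X_s\le CnN^{k-1}$. Let $W(j)$ be the block of level $l_s$ that contains $j$. One
more application of Corollary~\ref{cor:cut} gives
\begin{equation}
\sum_{j=1}^n|\N(A_{W(j)},T_j)|\le CnN^{k-1}.
\label{eq:pattern}
\end{equation}

Now take a pair $(j,I)$ of \eqref{eq:pairs}. Every $i\in I$ satisfies $i\ge j$, so it is
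stored at exactly one block that contains $j$. Let $\Lambda$ be the set of the levels of
these blocks, which has at most $k$ elements. Then $I\subset A_{W(j)}\subset B_j$, and by
\eqref{eq:monotone} the pair is counted in \eqref{eq:pattern} for this $\Lambda$. At most
$(l+1)^{k-1}$ sets $\Lambda$ have the largest element $l$. Since $k\ge2$, we conclude that
\begin{equation*}
|\N|\le Cn\sum_{0\le l\le\log_2n}(l+1)^{k-1}\,2^{l(k-1)}=O(n^k\log^{k-1}n).
\end{equation*}

(d) The complex $\N$ has $O(n^2)$ members with one or two elements, so it suffices to count
the vertices of the diagram. They are simple and persist under perturbation, so we may
assume that the apertures are distinct. Three scores $h_i,h_j,h_l$ then agree at no more
than four points. Indeed, by (G1), the equations $\phi_i=\phi_j=\phi_l$ can be solved for
$z$ in the form $z=z_2t^2+z_1t+z_0$, where $z_2\ne0$ because the apertures differ.
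Substitution turns $\phi_i=0$ into an equation of degree exactly four in $t$.

Assign each vertex to the site $j$ of largest aperture in its label. The cell of such a
site is non-empty. By Lemma~\ref{lem:confine} and (G2), for every $i$ with
$\alpha_i<\alpha_j$ and every $u\in\Sph^1$, the function $r\mapsto(h_j-h_i)(a_j+ru)$ has a
unique positive zero $r_i(u)$, which is continuous in $u$. Two of the functions $r_i$ agree
in at most four directions. A vertex with the label $\{i,j,l\}$ is the point
$a_j+r_i(u)u$ for a direction $u$ in which exactly $r_i$ and $r_l$ attain the minimum of
these functions. The labels $\{i,j\}$ and $\{j,l\}$ both occur arbitrarily close to the
vertex, so the minimum passes from one function to the other at $u$. The lower envelope of
$n$ continuous functions on an interval, any two of which agree at most four times, has
$O(n2^{\ia(n)})$ such breakpoints \cite{ass,sa}. Cutting the circle at one point and
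summing over $j$ gives the claim.
\end{proof}

Each step of the recursion in part (c) loses a constant factor. The losses do not
accumulate because a set of at most $k$ sites occupies at most $k$ levels of the
decomposition, and the sites on all other levels can be removed by \eqref{eq:monotone}.

\begin{corollary}[A single cell]\label{cor:cell}
Let $\Psi_d(n)$ be the largest number of vertices of one cell among $n$ sites in general
position in $\R^d$, with $d\ge2$. For even $d$, $\Psi_d(n)=\Theta(n^{d/2+1})$. For odd $d$,
$\Psi_d(n)$ is $\Omega(n^{(d+1)/2})$ and $O\bigl((n\log n)^{(d+1)/2}\bigr)$.
\end{corollary}

\begin{proof}
For even $d$, all pockets in the proof of Theorem~\ref{thm:lower} belong to one site. For
odd $d$, some site has at least a fraction $1/n$ of them. This gives the lower bounds.

For the upper bounds, we show that $n\Psi_d(n)\le\Phi_{d+1}(2n)$. Place the given apices in
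the hyperplane $y=0$ of $\R^{d+1}$, and replace the site $i$ under consideration by $n+1$
copies with the apices $(a_i,j\eta)$, $j=0,\dots,n$. On the hyperplane
$y=(j+\frac12)\eta$, with $0\le j<n$, the copies $j$ and $j+1$ have equal scores, which are
smaller than those of the other copies. Their difference has a non-zero derivative in $y$.
As $\eta\to0$, the restrictions of the scores to this hyperplane tend to the original
scores, uniformly and, away from their own apices, locally in $C^1$. Each vertex of the
cell of $i$ therefore gives a simple vertex in each of the $n$ hyperplanes. We perturb into
general position and apply part (a) or (c) of Theorem~\ref{thm:upper} in dimension $d+1$.
\end{proof}

\begin{remark}[Prototype heads]\label{rem:heads}
The weighted prototype head of \cite{gerek} replaces $\|z-a_i\|$ by
$(\|z-a_i\|^2+\varepsilon^2)^{1/2}$. The pockets of Theorem~\ref{thm:lower} persist for
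small $\varepsilon$, and a dilation of the configuration then gives any prescribed
$\varepsilon$. Such a head with $n$ classes can therefore divide $\R^d$ into
$\Omega(n^k)$ connected decision regions, whereas an affine head has at most $n$.
\end{remark}

\section{Discussion and conclusion}
\label{sec:discussion}

The two weights contribute to the complexity in different ways. Offsets allow the sites of
one aperture to produce $n^{\lceil d/2\rceil}$ long edges, up to a constant factor, in an
arbitrarily narrow set of directions. A second aperture supplies confined cells, each of
which cuts all of these edges without interfering with the others. By
Theorems~\ref{thm:lower} and~\ref{thm:upper}, the product of the two effects gives the
exponent $\lceil d/2\rceil+1$, and further apertures cannot raise it.

Two questions remain. In even dimensions with an unbounded number of distinct apertures,
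we do not know whether the factor $\log^{d/2}n$, or the factor $2^{\ia(n)}$ in the plane,
can be removed. For the general conic head of \cite{gerek}, in which each score also has
its own linear term, squaring produces additional quadratic monomials. The lifting of
Proposition~\ref{prop:lift} then needs more dimensions, and our bounds do not determine
the exponent for $d\ge4$.

\appendix
\section{Proofs of Lemmas~\ref{lem:pieces} and~\ref{lem:local}}
\label{app:proofs}

The first proof is the standard perturbation argument for counting components of
semialgebraic sets \cite{bpr}. We use two facts from the same source. A semialgebraic set
has finitely many connected components, each of them path connected. Their number is
bounded in terms of the number of variables and the number and degrees of the defining
polynomials.

\begin{proof}[Proof of Lemma~\ref{lem:pieces}]
Fix the label $I$ of a piece and an index $i\in I$. The set
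\begin{equation*}
Z=\{z:h_i(z)\in T\text{ and }h_l(z)=h_i(z)\text{ for all }l\in I\}
\end{equation*}
is compact. For $\eta>0$, let $Z_\eta$ consist of the points of $Z$ at which
$h_j\ge h_i+\eta$ for all $j\in A\setminus I$, and let $J(z)$ be the set of those $j$ for
which equality holds at $z$. For small $\eta$, each of the finitely many pieces with the
label $I$ meets $Z_\eta$. For small $\eta$, we also have $I\cup J(z)\in\N(A,T)$ for every
$z\in Z_\eta$. Otherwise, one set $J$ would violate this along a sequence $\eta\to0$, and
at a limit point in $Z$ all sites of $I\cup J$ would attain the minimum, a contradiction.

Fix such an $\eta$. In the intersection of a given piece with $Z_\eta$, choose a point $z$
for which $J=J(z)$ is maximal under inclusion. Let $Y$ be the component of
\begin{equation*}
Z_{I,J}=\{z'\in Z:h_j(z')=h_i(z')+\eta\text{ for all }j\in J\}
\end{equation*}
that contains $z$. Suppose that one of the other inequalities defining $Z_\eta$ became an
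equality along a path in $Y$ from $z$. The first point at which this happens is joined to
$z$ inside $Z_\eta$. It therefore lies in the same piece, against the maximality of $J$.
Thus $Y$ lies in $Z_\eta$, and hence in the given piece.

Distinct pieces therefore give distinct triples $(I,J,Y)$. A member of the nerve splits
into $I$ and $J$ in at most $2^{d+1}$ ways. Since $|I\cup J|\le d+1$, introducing one
variable for each norm exhibits $Z_{I,J}$ as the projection of a set defined by a bounded
number of linear and quadratic conditions. It has at most $C$ components, and the lemma
follows.
\end{proof}

The second proof follows Kalai's method \cite{kalai}. The face ring $\R[\mathcal K]$ of a
complex is the polynomial ring in its vertices modulo the monomials whose support is not a
face. We use the hard Lefschetz theorem for polytopes, in the form given by Stanley
\cite{stanley}. If $\Delta$ is the boundary complex of a simplicial $D$-polytope, there are
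linear forms $\theta_1,\dots,\theta_D,\omega$ such that, in the graded ring
$H=\R[\Delta]/(\theta_1,\dots,\theta_D)$, multiplication by $\omega^{D-2i}$ is a bijection
from $H_i$ to $H_{D-i}$ for $0\le i\le D/2$.

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Let $\mathcal K\subset\Delta$ and $p=\lfloor D/2\rfloor$. For $p<j\le D$, the theorem gives
$H_j=\omega H_{j-1}$, which means that
\begin{equation*}
\R[\Delta]_j=\theta_1\R[\Delta]_{j-1}+\dots+\theta_D\R[\Delta]_{j-1}
+\omega\,\R[\Delta]_{j-1}.
\end{equation*}
This identity passes to the quotient ring $\R[\mathcal K]$, so
$\dim\R[\mathcal K]_j\le(D+1)\dim\R[\mathcal K]_{j-1}$. Counting the monomials of degree
$j\ge1$ by their supports gives
$\dim\R[\mathcal K]_j=\sum_{I}\binom{j-1}{|I|-1}$, where $I$ runs over the non-empty
members of $\mathcal K$. Each of them has at most $D$ elements, and therefore
\begin{equation*}
|\mathcal K|\le\dim\R[\mathcal K]_D\le(D+1)^{D-p}\dim\R[\mathcal K]_p
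\le(D+1)^{D-p}\,2^{p-1}\bigl|\{I\in\mathcal K:1\le|I|\le p\}\bigr| .\qedhere
\end{equation*}
\end{proof}

\end{document}
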